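# Detection Thresholds for Weak Bond Disorder in Two-Dimensional Ising Snapshots

Claude

*Autonomous unpublished manuscript*

**Abstract.** A student who fits one uniform coupling to a random-bond Ising ferromagnet obtains a biased answer. We ask whether the data can reveal that the uniform model is wrong. We work on the two-dimensional torus with $N$ bonds, with independent uniformly distributed couplings of small width $\delta$, in a fixed compact range of positive temperatures. Away from the critical point, one equilibrium configuration reveals the disorder if $\delta\gg N^{-1/8}$, and no test can do so if $\delta\ll N^{-1/8}$. Any fixed number $M\ge2$ of configurations from the same realization moves the threshold to $N^{-1/4}$. Both thresholds hold through the critical point up to logarithmic factors. Below the first threshold, a configuration is close in total variation to one from a clean model with coupling $J_0-\beta\delta^2u/3+o(\delta^2)$, where $J_0$ is the mean coupling and $u$ is the clean nearest-neighbour correlation. Between the two thresholds, students who each hold one configuration can therefore agree to within $N^{-1/2}$ on a value whose error is much larger and cannot be detected.

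## I. INTRODUCTION

Ashraf [1] recently studied students who describe a random-bond Ising teacher by a single coupling. The students agree closely with one another, but their common answer lies below the mean bond strength. That paper closes by suggesting that the bias be estimated from the samples and removed. This raises a prior question. Can a student tell from the samples that there is any disorder?

On a tree with free boundary, a student holding one configuration cannot. The bond variables $\sigma_i\sigma_j$ are independent there, so averaging over the disorder produces another clean model. On the square lattice, any evidence must come from loops.

We show that this evidence is very weak. The effect of order $\delta^2$ is a pure change of temperature, and the first effect that no clean model can imitate has order $\delta^4$. Comparing it with noise of size $N^{-1/2}$ gives the threshold $N^{-1/8}$. The main work is to prove that no statistic, local or not, does better. We prove this up to a constant away from criticality, and up to a factor $(\log N)^{3/4}$ in a range containing the critical point.

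Earlier work on inference from one Ising sample treats a temperature multiplying known couplings [2], mean-field against sparse interactions [3], external fields [4], and goodness-of-fit tests [5]. We know of no earlier determination of the threshold for hidden independent bond disorder.

Several known results are close to our mechanism. Bond disorder lowers averaged correlations [6]. Disorder that is suitably *correlated* averages exactly to a clean model, as in Eldan's stochastic localization [7] and Nishimori's construction [8]. Mahfouf [9] used a drift given by the local energy to construct correlated critical environments. He also proved that independent disorder of size $L^{-1/3}$, up to logarithms, preserves critical crossing estimates at scale $L$. Interface convergence at fixed weak disorder appears in the preprint [10]. These last two results concern macroscopic observables in a fixed environment, whereas we bound the averaged law of the entire configuration. The exponent $1/8$ has an analogue in normal mixtures with unknown variance [11], where second-order heterogeneity is also absorbed by a nuisance parameter.

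## II. Model and data

Consider the $L\times L$ torus, with $N=2L^2$ bonds. For a bond $a=\{i,j\}$ put $X_a=\sigma_i\sigma_j$. As in [1], the couplings $J_a$ are independent and uniform on $(J_0-\delta,J_0+\delta)$. The teacher is

$$
\mu(\sigma)=\frac1Z\exp\sum_aK_aX_a,\qquad K_a=\beta J_a=K+s\xi_a, \tag{1}
$$

where $K=\beta J_0$, $s=\beta\delta/\sqrt3$, and the $\xi_a$ are uniform on $[-\sqrt3,\sqrt3]$. Thus $s^2$ is the variance of $K_a$.

We write $\mathbb E$ for the disorder average and $\mu(f;g)$ for a covariance. The clean infinite-volume plus state is $\langle\cdot\rangle_K$. Its nearest-neighbour correlation is $u=u(K)=\langle X_a\rangle_K\ge\tanh K$.

A student sees $M$ independent configurations, or *snapshots*, from one unobserved realization of the bonds. The data have law

$$
P^M_{K,s}=\mathbb E\big[\mu^{\otimes M}\big],\qquad P_{K,s}=P^1_{K,s}. \tag{2}
$$

The clean models are the laws with $s=0$.

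**Standing assumptions.** Fix $M$ and a compact interval $I\subset(0,\infty)$. Throughout, $K\in I$, $s\le s_0$ and $L\ge L_0$. The positive constants $s_0,L_0,c,C$ depend only on $I$ and $M$. With $K_c=\frac12\log(1+\sqrt2)$, set

$$
\Lambda=\begin{cases}1,&K_c\notin I,\\ \log L,&K_c\in I.\end{cases} \tag{3}
$$

The symbol $o(\cdot)$ refers to $s\to0$ and $L\to\infty$ at arbitrary relative rates. It is uniform in $K\in I$ and in any spin configuration that appears.

## III. Detection framework

### A. Testing the uniform model

The student does not know the true coupling, so a test must reject all clean models at once. For tests $\psi$ with values in $\{0,1\}$, define the optimal total error

$$
\mathcal R_M=\inf_\psi\Big\{\sup_{K'>0}P^M_{K',0}(\psi=1)+P^M_{K,s}(\psi=0)\Big\}. \tag{4}
$$

Detection succeeds if $\mathcal R_M\to0$ and is no better than guessing if $\mathcal R_M\to1$. For every $K'$ we have $\mathcal R_M\ge1-d_{\rm TV}(P^M_{K,s},P^M_{K',0})$.

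### B. Block statistics

In a $5\times5$ block centred at the origin, mark the sites

$$
x=(1,1),\quad x'=(1,-1),\quad y=(-1,1),\quad y'=(-1,-1).
$$

Let $\mathbf 1_U$ indicate that the minus spins of the block are exactly those in $U$. For one snapshot and for two snapshots, respectively, define

$$
D_1=\mathbf 1_{xy}+\mathbf 1_{x'y'}-\mathbf 1_{xy'}-\mathbf 1_{x'y},\qquad
D_2=(\mathbf 1_x-\mathbf 1_{x'})\otimes(\mathbf 1_x-\mathbf 1_{x'}). \tag{5}
$$

The statistic $D_1$ compares two isolated minus spins at distance $2$ with two at distance $2\sqrt2$. The patterns being compared break equally many bonds. In every clean model, therefore, $D_1$ and $D_2$ have conditional mean zero given the spins outside the block.

We place $n=\lfloor L/5\rfloor^2$ disjoint blocks on the torus. An overbar denotes the average of a statistic over these blocks.

## IV. Results

### A. The bias

At second order, disorder changes the conditional law of a spin exactly as a shift of $K$ would.

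**Theorem 1.** *Under the standing assumptions, for every site $i$ with neighbour sum $S=\sum_{j\sim i}\sigma_j$,*

$$
\frac12\log\frac{P_{K,s}(\sigma_i=+1\mid\text{all other spins})}{P_{K,s}(\sigma_i=-1\mid\text{all other spins})}=(K-s^2u)\,S+o(s^2). \tag{6}
$$

*Proof.* Let $\mu^0$ be the teacher with the four bonds at $i$ reset to $K$, and put $\eta_a=s\xi_a$. With sums over those four bonds,

$$
\mu(\sigma)=\mu^0(\sigma)\,\frac{e^{\sum\eta_aX_a}}{\mu^0(e^{\sum\eta_aX_a})}.
$$

Averaged over the four $\eta_a$, the last factor equals

$$
1-s^2\sum_a\mu^0(X_a)\big(X_a-\mu^0(X_a)\big)+O(s^3).
$$

By Lemma 1 of Appendix A, $\mu^0(X_a)=u+o(1)$ whatever the other bonds are. Hence

$$
P_{K,s}(\sigma)=\mathbb E[\mu^0(\sigma)]\,\big\{1-s^2u(\sigma_iS-4u)+o(s^2)\big\}.
$$

Changing $\sigma_i$ from $-1$ to $+1$ multiplies $\mu^0(\sigma)$ by the nonrandom factor $e^{2KS}$. This gives (6). ∎

Apply the estimator of [1] to the disorder-averaged pattern frequencies. By (6), it returns

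$$
J^*=J_0-\tfrac13\beta\delta^2u(\beta J_0)+o(\delta^2). \tag{7}
$$

For $J_0=1$ and $\delta=0.5$, Onsager's formula for $u$ makes the leading terms $0.9498$ at $T=1.6$ and $0.9886$ at $T=3$. The values measured in [1] are $0.9511$ and $0.9887$.

The approximate coefficient in Eq. (31) of [1] neglects the dependence of pattern probabilities on the bonds. Since $\langle S\tanh KS\rangle_K=4u$, it exceeds the coefficient in (7) by the factor $16/\langle S^2\rangle_K$.

### B. One snapshot

**Theorem 2.** *Under the standing assumptions there is a deterministic coupling $K^*=K-s^2u+o(s^2)$ such that*

$$
d_{\rm TV}\big(P_{K,s},P_{K^*,0}\big)\le C\Lambda^3\sqrt N\,s^4. \tag{8}
$$

*Moreover,*

$$
1-C\Lambda^3\sqrt N\,s^4\;\le\;\mathcal R_1\;\le\;2e^{-cNs^8}. \tag{9}
$$

Appendix B proves (8), and hence the lower bound in (9). The upper bound uses the following computation, proved in Appendix C. Put $H_v=\sum_{a\ni v}X_a$ and

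$$
\Delta(K)=\big\langle(H_x-H_{x'})(H_y-H_{y'})\big\rangle_K. \tag{10}
$$

**Proposition 1.** *The function $\Delta$ is continuous and strictly positive on $(0,\infty)$. Let $\mathcal O$ denote the spins outside a block, in the one or two snapshots involved, and let $P$ denote expectation under (2). Under the standing assumptions,*

$$
\begin{aligned}
P[\mathbf 1_x\mid\mathcal O]&=\big(e^{-8(K-s^2u)}+o(s^2)\big)\,P[\mathbf 1_\emptyset\mid\mathcal O],\\
P[D_1\mid\mathcal O]&=-\big(4e^{-16K}\Delta(K)+o(1)\big)\,s^4\,P[\mathbf 1_\emptyset\mid\mathcal O],\\
P[D_2\mid\mathcal O]&=\big(32e^{-16K}+o(1)\big)\,s^2\,P[\mathbf 1_\emptyset\otimes\mathbf 1_\emptyset\mid\mathcal O].
\end{aligned} \tag{11}
$$

*The conditional probabilities on the right are at least $c$.*

The second line says that weak independent disorder makes two isolated minus spins rarer at distance $2$ than at distance $2\sqrt2$. The disorder thus shows up as a repulsion between defects.

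*Proof of the upper bound in (9).* Reveal the blocks one at a time. Given the earlier blocks, $D_1$ has mean zero under every clean model. By (11), it has mean at most $-c_1s^4$ under $P_{K,s}$, for some $c_1>0$. Reject the clean models when $\overline{D_1}<-c_1s^4/2$. Azuma's inequality bounds each error probability by $e^{-cns^8}$. ∎

This test needs no estimate of the temperature, and its guarantee is unchanged at criticality.

### C. Two or more snapshots

**Theorem 3.** *Under the standing assumptions, for each fixed $M\ge2$,*

$$
1-C\Lambda\sqrt N\,s^2\;\le\;\mathcal R_M\;\le\;2e^{-cNs^4}. \tag{12}
$$

The lower bound is proved in Appendix B. The upper bound follows from the preceding argument, applied to $D_2$ on the first two snapshots.

The gain requires the snapshots to share their bonds. For $N_\omega$ snapshots from $N_\omega$ independent realizations, Theorem 2 holds with $N$ replaced by $N_\omega N$. Indeed, the centred functions $\Psi$ of Appendix B are then independent, so their variances add, and the blocks can be pooled. Away from criticality, at $s$ a large constant times $N^{-1/4}$, one extra snapshot of the same teacher does the work of order $N$ snapshots of new teachers.

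### D. Consensus and removal of the bias

Suppose that $N^{-1/4}\ll s\ll\Lambda^{-3/4}N^{-1/8}$. Take any one-snapshot estimator whose error is $O_P(N^{-1/2})$, uniformly over clean models with coupling near $I$. By (8), under the disordered law it equals $K^*+O_P(N^{-1/2})$.

Students using such estimators agree to within $N^{-1/2}$, even if their methods differ. All of them are wrong by $s^2u(1+o(1))\gg N^{-1/2}$, and by (9) none can detect the misspecification. The next result says when the bias can be removed.

**Theorem 4.** *Under the standing assumptions:*

*(a) For each $K$ and $L$ there is an $s\le CN^{-1/8}$ with the following property. Under at least one of $P_{K,s}$ and $P_{K^*,0}$, any given one-snapshot estimator misses the mean coupling by at least $c\Lambda^{-3/2}N^{-1/4}$ with probability at least $1/3$.*

*(b) There are explicit estimators $\widetilde K_1,\widetilde K_2$, based on one and two snapshots and not using $s$, such that as $s\to0$ and $L\to\infty$,*

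$$
\widetilde K_1-K=o_P(s^2)+O_P(N^{-1/4}),\qquad
\widetilde K_2-K=o_P(s^2)+O_P(N^{-1/2}). \tag{13}
$$

*Proof.* (a) Choose $s$ so that the right side of (8) is $1/3$. Then $d=K-K^*\ge cs^2\ge c\Lambda^{-3/2}N^{-1/4}$. An estimate cannot be at distance less than $d/2$ from both couplings. The two probabilities of an error of at least $d/2$ therefore sum to at least $2/3$.

(b) Define $\widehat K=-\frac18\log(\overline{\mathbf 1_x}/\overline{\mathbf 1_\emptyset})$ and $\widetilde K_j=\widehat K+V_j\,u(\widehat K)$, where

$$
V_1=\left(\frac{\max(-\overline{D_1},0)}{4e^{-16\widehat K}\Delta(\widehat K)\,\overline{\mathbf 1_\emptyset}}\right)^{1/2},\qquad
V_2=\frac{\overline{D_2}}{32e^{-16\widehat K}\,\overline{\mathbf 1_\emptyset\otimes\mathbf 1_\emptyset}} .
$$

These quantities are defined with probability tending to one.

Each block average differs by $O_P(N^{-1/2})$ from the average of its conditional means given the earlier blocks, because the difference is a normalized martingale with bounded increments. So (11) gives

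$$
\begin{aligned}
\widehat K&=K-s^2u+o(s^2)+O_P(N^{-1/2}),\\
V_1^2&=s^4+o_P(s^4)+O_P(N^{-1/2}),\\
V_2&=s^2+o_P(s^2)+O_P(N^{-1/2}).
\end{aligned}
$$

Now use $|V_1-s^2|\le|V_1^2-s^4|^{1/2}$ and the continuity of $u$. ∎

Thus one snapshot removes the leading bias when $N^{-1/8}\ll s\ll1$. Two snapshots do so when $N^{-1/4}\ll s\ll1$, which is exactly when the bias exceeds the sampling noise.

## V. Conclusion and Discussion

Reference [1] separates agreement among students from accuracy. Detectability is a third property, with its own scale. Weak disorder biases an effective coupling beyond its sampling error once $\delta\gg N^{-1/4}$, but a single configuration gives no warning until $\delta$ approaches $N^{-1/8}$. A second configuration of the same sample closes this gap.

The comparison of two configurations must be made site by site. Pattern counts pooled over configurations, as in [1], have expectations determined by $P_{K,s}$ alone, however many configurations are used.

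Two limitations remain. When the temperature range contains the critical point, our bounds on the thresholds differ by $(\log N)^{3/4}$ for one snapshot and $(\log N)^{1/2}$ for several. We have not determined whether these factors are needed. The results also concern weak disorder only, and we do not know whether one snapshot of an infinite lattice determines a general bond distribution.

## Appendix A: Correlation estimates

For small $s_0$, all couplings used below lie in a compact interval $I'\subset(0,\infty)$, which avoids $K_c$ if $I$ does. Write

$$
u_a=\mu(X_a),\qquad\Gamma_{ab}=\mu(X_a;X_b),\qquad\chi_a=\sum_b\Gamma_{ab}.
$$

Griffiths' inequality gives $\Gamma_{ab}\ge0$. Flipping an endpoint of $a$ has bounded cost, so $\Gamma_{aa}\ge c$. Since $X_a^2=1$,

$$
\partial_{K_a}\mu(f)=\mu(f;X_a),\qquad \partial_{K_a}\mu(f;X_a)=-2u_a\,\mu(f;X_a). \tag{A1}
$$

In particular, a bounded change of $K_a$ or $K_b$ changes $\Gamma_{ab}$ by a bounded factor.

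We use the Edwards–Sokal coupling [12]. Given the spins, the $\omega_a$ are independent Bernoulli variables with means $p_a(1+X_a)/2$, where $p_a=1-e^{-2K_a}$. Their law $\phi$ is the random-cluster measure. It satisfies the FKG inequality and increases stochastically with the couplings. For $a\ne b$,

$$
\phi(\omega_a;\omega_b)=p_ap_b\Gamma_{ab}/4. \tag{A2}
$$

**Lemma 1.** *Let $f$ be a local function invariant under global spin reversal. Then $\langle f\rangle_K$ is continuous in $K$. Also, $\mu(f)-\langle f\rangle_K\to0$ as $L\to\infty$ and $\max_a|K_a-K|\to0$, uniformly for $K\in I$.*

*Proof.* It suffices to take $f$ to be a product of an even number of spins. By compactness, consider sequences along which all couplings converge uniformly to one value $K$. Griffiths' inequality puts every limit point between the free and plus expectations at $K$ in any fixed box. On $\mathbb Z^2$ these have the same infinite-volume limit for every $K$ [13]. The same argument gives continuity. ∎

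The next lemma is Newman's covariance inequality [14], transferred to spins.

**Lemma 2.** *Let $f$ and $g$ depend on the variables $X_a$ in bond sets $A$ and $B$ of bounded size. On the torus, or on disjoint copies of it,*

$$
|\mu(f;g)|\le C\|f\|_\infty\|g\|_\infty\sum_{a\in A,\,b\in B}\Gamma_{ab}.
$$

*Proof.* If $A$ and $B$ intersect, use $\Gamma_{aa}\ge c$. Otherwise normalize both sup norms to one. Expand $f$ and $g$ multilinearly in the variables $(1+X_a)/2$, and replace each variable by $\omega_a/p_a$. The resulting bounded functions $\tilde f,\tilde g$ satisfy $\phi(\tilde f;\tilde g)=\mu(f;g)$.

For large $C$, the functions $C\sum_A\omega_a\pm\tilde f$ and $C\sum_B\omega_b\pm\tilde g$ are increasing. The four resulting FKG inequalities give $|\phi(\tilde f;\tilde g)|\le C^2\sum\phi(\omega_a;\omega_b)$. Apply (A2). ∎

**Lemma 3.** *Let the couplings be $k+r\xi_a$, with $0\le r\le s$ and all possible values in $I'$. If $K_c\in I$, assume also that $s^4L\log^3L\le1$. Then $\mathbb E\chi_a^3\le C\Lambda^6$.*

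*Proof when $K_c\notin I$.* Take a box $B$ around $a$ that excludes $b$ and has radius proportional to their distance. Comparison of boundary conditions gives

$$
\phi(\omega_a;\omega_b)\le\phi_B^{\rm wired}(\omega_a)-\phi_B^{\rm free}(\omega_a).
$$

The right side is at most the wired probability that an endpoint of $a$ is connected to $\partial B$ [12]. If $\max I'<K_c$, increase all couplings to $\max I'$. In a subcritical homogeneous model this probability decays exponentially in the radius [15]. If $\min I'>K_c$, apply the same argument to the planar dual in $B$. In both cases $\chi_a\le C$. ∎

The case $K_c\in I$ is proved in Appendix D.

## Appendix B: Interpolation to a clean model

When $K_c\in I$, the bound (8) and the lower bound in (12) are trivial unless $s^4L\log^3L\le1$. We may therefore use Lemma 3.

### 1. One snapshot

For $0\le r\le s$, let $\mu$ have couplings $k(r)+r\xi_a$, where $k(s)=K$. Let $\mu^a$ be obtained by setting $\xi_a=0$, and $\mu^{ab}$ by setting $\xi_a=\xi_b=0$. Put $v_a=\mu^a(X_a)$. Integrating (A1) gives

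$$
\mu(f;X_a)=\varphi(r\xi_a,v_a)\,\mu^a(f;X_a),\qquad\varphi(z,v)=(\cosh z+v\sinh z)^{-2}.
$$

Averaging over $\xi_a$, we obtain

$$
\frac d{dr}\mathbb E\mu(f)=\sum_a\mathbb E\big[h(v_a)\,\mu^a(f;X_a)\big],\qquad
h(v)=\mathbb E_\xi\big[(k'+\xi)\varphi(r\xi,v)\big]. \tag{B1}
$$

Choose $k$ so that $\mathbb Eh(v_a)=0$. That is, solve

$$
k'=-\frac{\mathbb E[\xi_a\varphi(r\xi_a,v_a)]}{\mathbb E[\varphi(r\xi_a,v_a)]}=2r\,\mathbb Ev_a+O(r^2). \tag{B2}
$$

The right side is smooth in $(r,k)$, and by lattice symmetry it does not depend on $a$. The solution exists on $[0,s]$ and stays within $Cs^2$ of $K$. By Lemma 1, $K^*:=k(0)=K-s^2u+o(s^2)$. We also have $|h'(v)|\le Cr$ on $[-1,1]$.

Order the bonds, and let $\mathcal F_b$ be generated by the $\xi$ variables up to $b$. Since $h(v_a)$ is centred, it is the sum of its martingale differences:

$$
h(v_a)=\sum_{b\ne a}Y_{ab}.
$$

By (A1), changing $\xi_b$ changes $v_a$ by at most $Cr\Gamma_{ab}$. Therefore

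$$
|Y_{ab}|\le Cr^2\,\mathbb E[\Gamma_{ab}\mid\mathcal F_b]. \tag{B3}
$$

The average of $Y_{ab}$ over $\xi_b$ vanishes. We may thus subtract $\mu^{ab}(f;X_a)$ from the factor multiplying $Y_{ab}$ in (B1). This gives

$$
\frac d{dr}\mathbb E\mu(f)=\mathbb E\mu(f\Psi),\qquad\Psi=\sum_{a\ne b}Y_{ab}\gamma_{ab}, \tag{B4}
$$

where

$$
\gamma_{ab}=\frac{d\mu^a}{d\mu}\big(X_a-\mu^a(X_a)\big)-\frac{d\mu^{ab}}{d\mu}\big(X_a-\mu^{ab}(X_a)\big).
$$

For fixed disorder, $\gamma_{ab}$ depends only on $X_a$ and $X_b$. It has $\mu$-mean zero and satisfies $\|\gamma_{ab}\|_\infty\le Cr$.

Put $\rho_a=\sum_{b\ne a}(|Y_{ab}|+|Y_{ba}|)$. Lemma 2 and $2\rho_a\rho_b\le\rho_a^2+\rho_b^2$ yield

$$
\mu(\Psi^2)\le Cr^2\sum_{a,b}\rho_a\rho_b\Gamma_{ab}\le Cr^2\sum_a\rho_a^2\chi_a. \tag{B5}
$$

For nonnegative variables $U_b$, the dual form of Doob's inequality [16] states that

$$
\Big\|\sum_b\mathbb E[U_b\mid\mathcal F_b]\Big\|_3\le3\Big\|\sum_bU_b\Big\|_3 .
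$$

Apply this to $\sum_b|Y_{ab}|$ using (B3). For the other half of $\rho_a$, use $\sum_b|Y_{ba}|\le Cr^2\,\mathbb E[\chi_a\mid\mathcal F_a]$. Together these give $\|\rho_a\|_3\le Cr^2\|\chi_a\|_3$.

Hölder's inequality and Lemma 3 now turn (B5) into

$$
\mathbb E\mu(\Psi^2)\le Cr^6N\Lambda^6 .
$$

For $|f|\le1$, the derivative in (B4) is therefore at most $C\Lambda^3\sqrt N\,r^3$ in absolute value. Integrating from $0$ to $s$ proves (8). ∎

### 2. Several snapshots

Keep $k(r)=K$, and let $T_a$ be the sum of $X_a$ over the $M$ snapshots. Since $\mathbb E\xi_a=0$,

$$
\frac d{dr}\mathbb E\mu^{\otimes M}(f)=\sum_a\mathbb E\Big[\xi_a\big\{\mu^{\otimes M}(f;T_a)-(\mu^a)^{\otimes M}(f;T_a)\big\}\Big].
$$

As above, the expression in braces is $\mu^{\otimes M}(f\gamma_a)$. Here $\gamma_a$ is a centred function of the $M$ copies of $X_a$, bounded by $Cr$.

For $\Psi=\sum_a\xi_a\gamma_a$, Lemmas 2 and 3 give

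$$
\mathbb E\mu^{\otimes M}(\Psi^2)\le Cr^2\sum_a\mathbb E\chi_a\le Cr^2N\Lambda^2 .
$$

Integration yields $d_{\rm TV}(P^M_{K,s},P^M_{K,0})\le C\Lambda\sqrt N\,s^2$. ∎

## Appendix C: Block probabilities

### 1. Conditional means

Changing the spins of a block changes the Gibbs weight by a bounded factor. This gives the last assertion of Proposition 1. The first line of (11) is Theorem 1 with $S=4$.

Fix the spins outside the block, and let $\sigma^+$ be their completion by plus spins. Fix also all couplings except the sixteen at the marked sites. Let $\mu^0$ be the teacher with those sixteen reset to $K$. Regard $q(\eta)=\mu(\sigma^+)$ as a function of the sixteen offsets $\eta_a=s\xi_a$.

Flipping a marked spin $v$ multiplies the weight by $w_v=\exp(-2\sum_{a\ni v}K_a)$. The configurations with the given outside spins therefore contribute

$$
\mathbb E_\eta\big[q(\eta)(w_x-w_{x'})(w_y-w_{y'})\big] \tag{C1}
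$$

to the mean of $D_1$. The two differences are independent, centred and $O(s)$.

The derivatives of $q/q(0)$ up to third order are bounded. Expand $q$ to second order. The only terms that survive in (C1) contain one bond $a$ at $x$ or $x'$ and one bond $b$ at $y$ or $y'$. For these,

$$
\partial_a\partial_bq(0)=q(0)\big[(1-\mu^0(X_a))(1-\mu^0(X_b))-\mu^0(X_a;X_b)\big].
$$

For $a\ni v$ we have $\mathbb E[\eta_aw_v]=-2s^2e^{-8K}(1+O(s^2))$. With $F=H_x-H_{x'}$ and $F'=H_y-H_{y'}$, expression (C1) becomes

$$
q(0)\Big\{4s^4e^{-16K}\big[\mu^0(F)\mu^0(F')-\mu^0(F;F')\big]+O(s^5)\Big\}.
$$

By Lemma 1, the square bracket is $-\Delta(K)+o(1)$, uniformly in the remaining couplings. Since $q(\eta)=q(0)(1+O(s))$, averaging over those couplings proves the second line of (11).

For two snapshots, the analogue of (C1) is $\mathbb E_\eta[q_1q_2(w_x-w_{x'})^2]$. The third line follows from $q_j(\eta)=q_j(0)(1+O(s))$ and

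$$
\mathbb E(w_x-w_{x'})^2=32s^2e^{-16K}(1+O(s^2)).
$$

### 2. Positivity of $\Delta$

Continuity follows from Lemma 1. Reflection in the vertical axis exchanges $F$ and $F'$. In a symmetric box with plus boundary condition, the two halves are conditionally independent given the spins on that axis. Hence $\langle FF'\rangle$ is the mean square of the conditional expectation of $F$.

Apply Cauchy–Schwarz and pass to infinite volume. For every bond $b$ on the axis,

$$
\Delta(K)\ge\langle FX_b\rangle_K^2=\big(g(b)-g(b+(0,2))\big)^2,\qquad g(b)=\langle H_x;X_b\rangle_K .
$$

If $\Delta(K)=0$, then $g$ is periodic along the axis. The plus state is mixing, so $g$ tends to zero at infinity and must vanish identically.

To rule this out, take a plaquette with successive corners $i=(0,1)$, $x=(1,1)$, $i'=(1,2)$ and $j=(0,2)$. Put $a=\{i,x\}$ and $b=\{i,j\}$. Following Ginibre [17], take two independent copies $\sigma,\sigma'$ in a finite box and set $\tau=\sigma\sigma'$. Then

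$$
\langle X_a;X_b\rangle=\big\langle(1-\tau_i\tau_j)\,\langle\sigma_x\sigma_j\mid\tau\rangle\big\rangle .
$$

Given $\tau$, the spins form a ferromagnet with couplings $K(1+\tau_v\tau_{v'})$, so the integrand is nonnegative. On the event $\tau_i=-1$, $\tau_x=\tau_{i'}=\tau_j=1$, it is at least $2\tanh^2(2K)$. This event has probability bounded below uniformly in the box. Thus $g(b)\ge\langle X_a;X_b\rangle_K>0$, a contradiction. ∎

## Appendix D: The critical region

We prove Lemma 3 when $K_c\in I$. Put $\ell=\sqrt{\log L}$, so that $s^4L\ell^6\le1$. In this appendix $o(1)$ refers to $L\to\infty$.

The argument combines concentration of a resolvent with a self-consistent equation. This strategy is used for the Anderson model in [18], and the choice of reference matrix follows the coherent-potential idea [19].

### 1. Pfaffian representation

Let $t_a=\tanh K_a$, and let $\mathcal Z$ be the sum of $\prod_{a\in E}t_a$ over even subgraphs $E$. We use the classical representation [20]

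$$
\mathcal Z=\tfrac12\sum_{\theta\in\{0,1\}^2}\pm\mathcal Z_\theta,\qquad\mathcal Z_\theta^2=\det A^\theta. \tag{D1}
$$

Each $\mathcal Z_\theta$ is the same sum as $\mathcal Z$ with signs inserted, so $|\mathcal Z_\theta|\le\mathcal Z$.

The real antisymmetric matrix $A^\theta$ is indexed by the $4L^2$ half-bonds and equals $W+\sum_a\pm t_a\mathsf e_a$. Here $\mathsf e_a$ acts as $\mathsf e=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ on the two halves of $a$. The matrix $W$ has the same $4\times4$ block at every site, with off-diagonal entries $\pm1$. Minus signs occur along the $j$th seam of the torus when $\theta_j=1$.

For constant horizontal and vertical weights $t_1,t_2$, the $4\times4$ Fourier block satisfies

$$
\det\widehat A(\mathbf p)=m^2+2t_1(1-t_2^2)(1-\cos p_1)+2t_2(1-t_1^2)(1-\cos p_2). \tag{D2}
$$

Here $m=1-t_1-t_2-t_1t_2$, and $\mathbf p\in\frac{2\pi}L(\mathbb Z^2+\theta/2)$ is taken in $(-\pi,\pi]^2$.

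First move the seam signs into $W$ by a diagonal sign change. Then conjugate by the phase $e^{i\pi\theta\cdot z_a/L}$ on both halves of $a$, where $z_a\in[0,L)^2$ is its midpoint. We obtain

$$
A^\theta=W^\theta+\sum_at_a\mathsf e_a,\qquad\|W^\theta-W\|\le C/L, \tag{D3}
$$

with $W^\theta$ translation invariant and anti-Hermitian. The diagonal $2\times2$ bond blocks of $(A^\theta+\varepsilon)^{-1}$ remain real for real $\varepsilon>0$. We drop $\theta$ when it is fixed.

Let $\|\cdot\|_*$ denote the largest Euclidean norm of a row. For translation-invariant matrices it is within a factor two of $L^{-1}\|\cdot\|_{\rm HS}$.

The singular values of the real antisymmetric matrix $\widehat A(0)$ come in pairs. Their product is $m^2$, and the larger pair is at least one. Hence two singular values of $\widehat A(\mathbf p)$ are at most $C(|m|+|\mathbf p|)$. All four are bounded, so (D2) shows that the smallest is at least $c(|m|+|\mathbf p|)$. This is uniform for $(t_1,t_2)$ in compact subsets of $(0,1)^2$.

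Summing over momenta, a clean resolvent $G_0=(A_0+\varepsilon)^{-1}$ satisfies

$$
\|G_0\|_*\le C_0\ell\qquad\text{if }\theta\ne0\text{ or }|m|\ge1/L, \tag{D4}
$$

for every $\varepsilon>0$. Fix $\varepsilon=1/(8C_0L\ell)$. Including the zero momentum then gives $\|G_0\|_*\le C_1\ell$ in all cases.

### 2. Concentration

Take $t_a=z+\tanh(k+r\xi_a)$, with a deterministic shift $|z|\le5/L$. Set $G=(A+\varepsilon)^{-1}$ and $R=\|G\|_*\le1/\varepsilon$. Since $G$ is normal, its rows and columns have the same norms.

The resolvent identity and Cauchy–Schwarz give, for two sets of weights and for each row $G_{j\cdot}$,

$$
\|G-G'\|_*\le\sqrt2\,|t-t'|_2\,RR',\qquad\sum_b\|\partial_{t_b}G_{j\cdot}\|^2\le2R^4. \tag{D5}
$$

In particular, $1/R$ is $\sqrt2$-Lipschitz in $t$.

Each $t_a$ is a $Cs$-Lipschitz function of a standard Gaussian variable. We can therefore use Gaussian concentration and the inequalities $\|f-\mathbb Ef\|_p\le C_ps\,\||\nabla_tf|\|_p$ [21].

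Suppose for now that

$$
\mathbb E[1/R]\ge1/(4C_1\ell). \tag{D6}
$$

Then $R\le8C_1\ell$ except with probability $2e^{-c/(s\ell)^2}$, which is smaller than every power of $1/L$. Hence $\mathbb ER^p\le C_p\ell^p$.

Let $G^a$ be the resolvent with $t_a$ replaced by its mean $\bar t$, and put $R^a=\|G^a\|_*$. The same moment bounds hold for $R^a$, because $|1/R-1/R^a|\le Cs$. By (D5), for both $G$ and $G^a$,

$$
\mathbb E\|G_{j\cdot}-\mathbb EG_{j\cdot}\|^2\le Cs^2\ell^4. \tag{D7}
$$

Applying the inequality with $p=16$ to each of the $4L^2$ row norms gives

$$
\mathbb ER\le\|\mathbb EG\|_*+CL^{1/8}s\ell^2=\|\mathbb EG\|_*+o(1). \tag{D8}
$$

### 3. The averaged resolvent

Let $G_{a\cdot}$ denote the two rows belonging to bond $a$. Put

$$
\tau=t_a-\bar t,\qquad B=G^a_{aa}\mathsf e,\qquad g_a=\tfrac12\operatorname{Tr}B .
$$

The block $G^a_{aa}$ is real, and $G^a+G^{a*}=2\varepsilon G^aG^{a*}$. Therefore $B=g_a\mathrm{Id}+O(\varepsilon(R^a)^2)$. The resolvent identity reads $(1+\tau B)G_{a\cdot}=G^a_{a\cdot}$, so

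$$
G_{a\cdot}=(1-\tau B+\tau^2B^2)G^a_{a\cdot}-\tau^3B^3G_{a\cdot}.
$$

The variable $\tau$ is centred and independent of $G^a$. Also $|\tau|\le Cs$, and $\mathbb E\tau^3=O(s^4)$ by the symmetry of $\xi_a$. Choose

$$
d_a=-\mathbb E\tau^2\;\mathbb Eg_a=O(s^2\ell).
$$

Then, in row norm,

$$
\begin{aligned}
\mathbb E[(\tau-d_a)G_{a\cdot}]&=-\mathbb E\tau^2\;\mathbb E\big[(B-\mathbb Eg_a)G^a_{a\cdot}\big]+O(s^4\ell^4)\\
&=O(s^4\ell^4+s^2\varepsilon\ell^3).
\end{aligned} \tag{D9}
$$

The last step applies Cauchy–Schwarz and (D7) to the covariance of $g_a$ and $G^a_{a\cdot}$.

The numbers $\bar t+d_a$ depend only on the direction of $a$. Let $A_0$ be the clean matrix with these weights. We have $\mathbb EG-G_0=-G_0\,\mathbb E[(A-A_0)G]$, and these matrices are translation invariant. Since $\|G_0\|\le1/\varepsilon$, estimate (D9) gives

$$
\|\mathbb EG-G_0\|_*\le C(s^4L\ell^5+s^2\ell^3)=o(1).
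$$

With (D8), it follows that

$$
\mathbb ER\le\|G_0\|_*+o(1). \tag{D10}
$$

By Jensen's inequality, (D6) thus implies the stronger bound $\mathbb E[1/R]\ge1/(2C_1\ell)$. It holds at $r=0$, and $\mathbb E[1/R]$ is continuous in $r$. Hence (D6) and (D10) hold for all $r\le s$.

### 4. Removing the regularization

Fix $r$ and consider $\theta=0$. Changing $z$ to $z'$ changes each entry of $G^a$ by at most $|z-z'|$ times the product of the two values of $R^a$. It therefore changes $d_a$ by $O(s^2\ell^2|z-z'|)=o(|z-z'|)$.

Since $\partial m/\partial t_j\le-1$, the values of $m$ for $A_0$ at $z=1/L$ and $z=5/L$ differ by at least $2/L$. At one of these shifts, call it $z_+$, we have $|m|\ge1/L$. Choose $z_-\in\{-1/L,-5/L\}$ in the same way.

By (D4), (D10) and concentration of $1/R$, with probability at least $1-L^{-10}$ we have $R\le2C_0\ell$ for both shifts and all four $\theta$. On this event,

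$$
\varepsilon\|G\|\le2\varepsilon LR\le\tfrac12 .
$$

So $A^{-1}=G(1-\varepsilon G)^{-1}$ exists, and its row and column norms are at most $4C_0\ell$.

By (D3), the eight matrices $A^\theta(z_\pm)$ differ by $O(1/L)$ in operator norm. Their inverses therefore differ entrywise by $O(\ell^2/L)$.

By (D1), $\partial_{t_a}\log\mathcal Z$ is a linear combination of the four numbers $\frac12\operatorname{Tr}[(A^\theta)^{-1}\mathsf e_a]$. Its coefficients sum to one and have modulus at most $1/2$. Its values at $z_+$ and $z_-$ thus differ by $O(\ell^2/L)$. Finally,

$$
\phi(\omega_a)=t_a+t_a(1-t_a)\,\partial_{t_a}\log\mathcal Z,\qquad 0\le\partial_{t_a}\log\mathcal Z\le1/t_a .
$$

On the same event, then, for every bond $a$,

$$
\phi_{z_+}(\omega_a)-\phi_{z_-}(\omega_a)\le\kappa:=C\ell^2/L. \tag{D11}
$$

### 5. From an increment to a covariance

Let $\phi$ be the unshifted measure. Put $\Omega=\sum_b(\omega_b-\phi(\omega_b))$ and $\phi^\lambda\propto e^{\lambda\Omega}\phi$. This tilt multiplies $t_a/(1-t_a)$ by $e^\lambda$, so it moves $t_a$ by at most $|\lambda|/4$. For $|\lambda|\le1/L$, the measure $\phi^\lambda$ lies stochastically between $\phi_{z_-}$ and $\phi_{z_+}$.

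Take $\lambda=1/(N\kappa)\le1/L$. By (D11),

$$
\log\phi(e^{\pm\lambda\Omega})=\int_0^{\pm\lambda}\phi^{\lambda'}(\Omega)\,d\lambda'\le1 .
$$

Consequently,

$$
|\phi(\omega_a;e^{\pm\lambda\Omega})|=\phi(e^{\pm\lambda\Omega})\,\big|\phi^{\pm\lambda}(\omega_a)-\phi(\omega_a)\big|\le e\kappa .
$$

The function $\sinh(\lambda\Omega)-\lambda\Omega$ is increasing in $\omega$, so FKG gives

$$
\lambda\,\phi(\omega_a;\Omega)\le\phi(\omega_a;\sinh\lambda\Omega)\le e\kappa .
$$

By (A2) and $\phi(\omega_a;\omega_a)\ge c$, we conclude that $\chi_a\le CN\kappa^2\le C\log^2L$. On the exceptional event, of probability at most $L^{-10}$, use $\chi_a\le N$. This proves $\mathbb E\chi_a^3\le C\log^6L$. ∎

## References

[1] A. Ashraf, Consensus in effective model inference for disordered Ising systems, arXiv:2609.10731.

[2] S. Chatterjee, Estimation in spin glasses: A first step, Ann. Statist. **35**, 1931 (2007).

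[3] G. Bresler and D. Nagaraj, Optimal single sample tests for structured versus unstructured network data, arXiv:1802.06186.

[4] R. Mukherjee and G. Ray, On testing for parameters in Ising models, arXiv:1906.00456.

[5] A. Martín del Campo, S. Cepeda and C. Uhler, Exact goodness-of-fit testing for the Ising model, Scand. J. Statist. **44**, 285 (2017).

[6] H. Falk and G. A. Gehring, J. Phys. C **8**, L298 (1975).

[7] R. Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme, Geom. Funct. Anal. **23**, 532 (2013).

[8] H. Nishimori, Exact mapping of a spin glass with correlated disorder to the pure Ising model, arXiv:2602.22657.

[9] R. Mahfouf, The near critical random bond Ising model via embedding deformation, arXiv:2509.08928.

[10] OpenAI, Quenched SLE₃ limits for general weak random-bond Ising models, preprint (2026), github.com/openai/math.

[11] H. Chen and J. Chen, Tests for homogeneity in normal mixtures in the presence of a structural parameter, Statist. Sinica **13**, 351 (2003).

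[12] G. Grimmett, *The Random-Cluster Model* (Springer, 2006).

[13] J. L. Lebowitz, Coexistence of phases in Ising ferromagnets, J. Stat. Phys. **16**, 463 (1977).

[14] C. M. Newman, Normal fluctuations and the FKG inequalities, Commun. Math. Phys. **74**, 119 (1980).

[15] H. Duminil-Copin, A. Raoufi and V. Tassion, Sharp phase transition for random-cluster and Potts models via decision trees, Ann. of Math. **189**, 75 (2019).

[16] D. L. Burkholder, Distribution function inequalities for martingales, Ann. Probab. **1**, 19 (1973).

[17] J. Ginibre, General formulation of Griffiths' inequalities, Commun. Math. Phys. **16**, 310 (1970).

[18] A. Black, R. Drogin and F. Hernández, Self-consistent equations and quantum diffusion for the Anderson model, arXiv:2506.06468.

[19] P. Soven, Coherent-potential model of substitutional disordered alloys, Phys. Rev. **156**, 809 (1967).

[20] B. M. McCoy and T. T. Wu, *The Two-Dimensional Ising Model* (Harvard, 1973). For the form with four variables per site, see A. Giuliani, R. L. Greenblatt and V. Mastropietro, J. Math. Phys. **53**, 095214 (2012).

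[21] G. Pisier, Probabilistic methods in the geometry of Banach spaces, Lecture Notes in Math. **1206**, 167 (1986).
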